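\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\la{\langle}
\def\ra{\rangle}
\def\h{\hfill\square}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf AN UPPER BOUND THEOREM FOR APOLLONIUS BALLS AND THE GENERALIZED SYLVESTER PROBLEM WITH OUTLIERS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} In the generalized Sylvester problem one seeks a ball of least radius that encloses some of $n$ given balls in $\R^d$ and meets the others. The smallest ball tangent to $d+1$ of the given balls is a candidate solution, called an Apollonius ball. We prove that at most $\sum_{j=0}^k(j+1)\binom{n-j-2}{d-1}$ Apollonius balls violate $k$ or fewer constraints, and that this is the exact maximum for all $n$ and $k$ when $d=2,3,4$. A refinement that takes the position of the center into account is exact in every dimension. The proof rests on a sharp inequality for quadruples of sets. This inequality also proves the halfspace form of the generalized upper bound conjecture of Eckhoff, Linhart and Welzl. Finally, we show that the largest number of vertices of a generic Voronoi diagram of $n$ balls is $(n-2)(n-3)$ in $\R^3$ and $2\binom{n-2}{3}$ in $\R^4$.

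\medskip\noindent{\bf Key words.} Smallest enclosing ball, problem of Apollonius, outliers, upper bound theorem, levels in arrangements, Voronoi diagram.}

\section{Introduction}

Nam, Hoang and An \cite{nha} studied the \emph{generalized Sylvester problem} for Euclidean balls, in which a ball of least radius must enclose each member of one family and meet each member of another. They showed that optimality is decided by the position of the center relative to the contact points. Each of their planar constructions ends with a circle of Apollonius. In $\R^d$ the corresponding candidate is the smallest ball tangent to $d+1$ given balls. It is also a basic object of the exact algorithms in \cite{fg,meg}. This raises a question: how many of these candidates can be feasible, or can become feasible when $k$ \emph{outliers} are discarded?

For linear constraints and $k=0$, the answer is McMullen's upper bound theorem \cite{mcm}. Eckhoff, Linhart and Welzl conjectured an exact extension to $k>0$; see \cite{lin,wag,wel}. For halfspaces, Linhart \cite{lin} proved it up to dimension four, and Wagner \cite{wag} proved it in all dimensions up to a factor of $2$. Sharp bounds are known for the candidates that are locally optimal \cite{cla,gw}. For spheres through given points and $k=0$, exact bounds are due to Seidel \cite{sei}. For balls of different radii, Aurenhammer \cite{aur} bounded the size of the Voronoi diagram by $O(n^{\lfloor d/2\rfloor+1})$, and random sampling \cite{cs} extends such estimates to $k>0$. Single cells and convex hulls of balls are treated in \cite{bk,kt}. These results for balls give orders of magnitude only.

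We obtain the following exact results.
\begin{itemize}
\item Theorems \ref{main} and \ref{sharp} give the largest number of Apollonius balls with at most $k$ outliers, for all $n$ and $k$, when $d\le4$. In every dimension $d\geq 3$ they give the largest number of those whose center has at least $\lceil d/2\rceil$ positive barycentric coordinates relative to the contact points.
\item Theorem \ref{half} removes the factor $2$ from Wagner's theorem. Corollary \ref{points} draws an exact consequence for spheres through given points in every dimension.
\item Theorem \ref{vor} gives the largest number of vertices of the nearest and farthest Voronoi diagrams of balls in $\R^3$ and $\R^4$.
\end{itemize}

The plan of ordering the candidates and then counting them by linear algebra comes from Alon and Kalai \cite{ak}. Wagner \cite{wag} extended it to $k>0$ by a reduction to quadruples of sets. The new ingredients here are a sharp bound for such quadruples, a comparison principle for curved constraints, and the extremal configurations.

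Section 2 contains the definitions. Section 3 proves the upper bound for Apollonius balls and constructs configurations that attain it. Section 4 deals with halfspaces, points and Voronoi diagrams.

\section{Preliminaries}

Let $d\ge2$, $n\ge d+1$ and $[n]:=\{1,\dots,n\}$. A ball $\B(x;\rho)$ encloses $\B(c;r)$ iff $\|x-c\|+r\le\rho$, and it meets $\B(c;r)$ iff $\|x-c\|-r\le\rho$. We therefore give a negative sign to the radii of the balls that have to be met. The data are then centers $c_i\in\R^d$ and \emph{signed radii} $r_i\in\R$, and the constraints are
\[
\varphi_i(x):=\|x-c_i\|+r_i\le\rho,\qquad i\in[n].
\]
It is convenient to call every pair $(x,\rho)\in\R^d\times\R$ a ball. It is \emph{tangent} to $S\subseteq[n]$ if $\varphi_i(x)=\rho$ for all $i\in S$. Its \emph{outliers} are the indices $i$ with $\varphi_i(x)>\rho$. A ball tangent to $S\ne\emptyset$ can have $\rho<0$ only if all balls of $S$ have to be met and have a common interior point.

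Let $|S|=d+1$. A tangency to $S$ is \emph{regular} if $x\ne c_i$ for all $i\in S$ and the unit vectors
\[
u_i:=\frac{x-c_i}{\|x-c_i\|},\qquad i\in S,
\]
are affinely independent. Equivalently, the system $\varphi_i(x)-\rho=0$, $i\in S$, has a nonsingular Jacobian at $(x,\rho)$. In this case there are unique numbers $\lambda_i$ with
\begin{equation}\label{bary}
\sum_{i\in S}\lambda_i=1,\qquad \sum_{i\in S}\lambda_iu_i=0 .
\end{equation}
For $\rho>0$ they are the barycentric coordinates of the center $x$ with respect to the contact points $x-\rho u_i$.

\begin{definition}{\rm A ball is the \emph{Apollonius ball of $S$} if it is regularly tangent to $S$ and every other ball tangent to $S$ has a larger radius. Its \emph{index} is the number of positive $\lambda_i$.}
\end{definition}

An Apollonius ball of index $d+1$ satisfies the optimality condition of \cite[Theorem 3.2]{nha} once its outliers are removed. We make no assumption of general position. A ball that belongs to several sets $S$ is counted once, with the largest of its indices.

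For integers $1\le p\le D\le n$ and $0\le k\le n-D$, put
\[
N_p^D(n,k):=\sum_{j=0}^k\binom{j+p-1}{p-1}\binom{n-j-p}{D-p}.
\]
A $D$-element set $S\subseteq[n]$ divides $[n]\setminus S$ into $D+1$ consecutive \emph{gaps}, some of which may be empty.

\begin{lemma}\label{gaps} Fix $p$ of the $D+1$ gap positions. Exactly $N_p^D(n,k)$ sets $S$ have at most $k$ elements in these gaps together.
\end{lemma}
\noindent{\bf Proof.} The set $S$ is determined by the sizes of its gaps. The $j$th term of the sum counts the ways to distribute $j$ elements among the $p$ chosen gaps and $n-D-j$ elements among the other $D+1-p$. $\h$\medskip

The next fact is standard; compare \cite{sei}.

\begin{lemma}\label{desc} Let $m\ge1$ and $\mu_m(t):=(t,t^2,\dots,t^m)$. If $(a,b,c)\in\R\times\R^m\times\R$ is nonzero, then $a+\la b,\mu_m(t)\ra+c\|\mu_m(t)\|^2$ has at most $m+1$ positive roots, counted with multiplicity.
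\end{lemma}
\noindent{\bf Proof.} The polynomial is nonzero, and its nonzero coefficients in degrees above $m$ all equal $c$. Its coefficients thus change sign at most $m+1$ times, and Descartes' rule of signs applies. $\h$

\section{Apollonius Balls with Outliers}

\subsection{An Optimality Condition for Apollonius Balls}

In this subsection $(x,\rho)$ is regularly tangent to $S$. Set
\[
t_i:=\|x-c_i\|=\rho-r_i>0\quad(i\in S),\qquad \nu:=\sum_{i\in S}\frac{\lambda_i}{t_i},
\]
and split $S$ into $P:=\{i\in S\mid\lambda_i>0\}$ and $Q:=S\setminus P$. To compare $(x,\rho)$ with a ball $(x+h,\rho+\tau)$ we square the constraints, as in \cite{meg}:
\begin{equation}\label{G}
G_i:=\|x+h-c_i\|^2-(t_i+\tau)^2=2t_i\big(\la u_i,h\ra-\tau\big)+\|h\|^2-\tau^2 .
\end{equation}

\begin{proposition}\label{basic} One has $|P|\ge2$, and at most one other ball is tangent to $S$. If $(x,\rho)$ is the Apollonius ball of $S$, then $\nu>0$.
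\end{proposition}
\noindent{\bf Proof.} By (\ref{bary}), $P\ne\emptyset$. If $P=\{l\}$, then
\[
1+\sum_{i\in Q}|\lambda_i|=\|\lambda_lu_l\|=\Big\|\sum_{i\in Q}|\lambda_i|u_i\Big\|\le\sum_{i\in Q}|\lambda_i|,
\]
which is impossible.

By regularity, the linear system
\[
\la u_i,h_0\ra-\tau_0=-\frac1{2t_i},\qquad i\in S,
\]
has a unique solution $(h_0,\tau_0)$. Multiplying by $\lambda_i$ and summing gives $\tau_0=\nu/2$. Let $\kappa_0:=\|h_0\|^2-\tau_0^2$. If $(x+h,\rho+\tau)$ is tangent to $S$, then all $G_i$ vanish. Hence $(h,\tau)=\kappa(h_0,\tau_0)$, where $\kappa=\|h\|^2-\tau^2=\kappa^2\kappa_0$. This equation has at most one nonzero root $\kappa$, which proves the second claim.

Suppose that $\nu\le0$. Then $\la u_i,h_0\ra<\tau_0\le0$, so $\kappa_0>0$. The pair $(h,\tau):=(h_0,\tau_0)/\kappa_0$ satisfies $\tau\le0$, $\|h\|>|\tau|$, and $G_i=0$ for all $i\in S$. If $t_i+\tau<0$ for some $i$, then $\|h\|\le\|x+h-c_i\|+t_i=-\tau$, a contradiction. Thus $\|x+h-c_i\|=t_i+\tau$ for all $i\in S$. We have found a second tangent ball of radius at most $\rho$, so $(x,\rho)$ is not the Apollonius ball of $S$. $\h$\medskip

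An Apollonius ball need not solve any Sylvester problem. The next proposition shows that it is the unique global solution of the nonconvex problem in which the constraints of $P$ are kept and those of $Q$ are reversed.

\begin{proposition}\label{compare} Let $(x,\rho)$ be the Apollonius ball of $S$, and let $(x',\rho')\ne(x,\rho)$ satisfy $\rho'\le\rho$. Then $\varphi_i(x')>\rho'$ for some $i\in P$, or $\varphi_i(x')<\rho'$ for some $i\in Q$.
\end{proposition}
\noindent{\bf Proof.} Write $(x',\rho')=(x+h,\rho+\tau)$ with $\tau\le0$, and suppose that the conclusion fails.

For $i\in P$ we have $\|x'-c_i\|\le t_i+\tau$. This gives $G_i\le0$ and, by the triangle inequality, $\|h\|\ge|\tau|$. For $i\in Q$ we have $\|x'-c_i\|\ge t_i+\tau$, and also
\[
\|x'-c_i\|\ge\|h\|-t_i\ge-(t_i+\tau).
\]
Hence $G_i\ge0$ for $i\in Q$. By (\ref{bary}) and (\ref{G}),
\[
0\ge\sum_{i\in S}\frac{\lambda_i}{t_i}G_i=-2\tau+\nu\big(\|h\|^2-\tau^2\big).
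\]
Since $\nu>0$, both terms on the right are nonnegative, so both vanish. Thus $\tau=0$ and $h=0$, a contradiction. $\h$

\subsection{The Upper Bound}

Quadruples of the following kind were used by Wagner \cite{wag}, whose estimate by multilinear algebra loses a factor of $2$. We use polynomials instead. The loss is avoided by taking two families of affine functions on one space, with the second family depending on only some of the variables.

\begin{lemma}\label{quad} Let $1\le p\le D\le n$ and $0\le k\le n-D$. For $t=1,\dots,m$, let $[n]$ be the disjoint union of sets $P_t,Q_t,X_t,Y_t$ with
\[
|P_t|+|Q_t|=D,\qquad|P_t|\ge p,\qquad|X_t|\le k.
\]
Suppose that $P_t\cap X_s\ne\emptyset$ or $Q_t\cap Y_s\ne\emptyset$ whenever $s<t$. Then $m\le N_p^D(n,k)$.
\end{lemma}
\noindent{\bf Proof.} Write the points of $\R^D$ as $(v,w)\in\R^p\times\R^{D-p}$. For each $i\in[n]$ choose an affine function $f_i$ of $(v,w)$ and an affine function $g_i$ of $w$ alone. Take all their coefficients algebraically independent over $\mathbb Q$.

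For each $t$, consider the $D$ equations
\[
f_i=0\quad(i\in P_t),\qquad g_i=0\quad(i\in Q_t).
\]Their determinant is a nonzero polynomial in the coefficients. Indeed, $|Q_t|\le D-p$, so we may specialize these $g_i$ to distinct coordinates of $w$, and these $f_i$ to the remaining coordinates of $(v,w)$. The equations therefore have a unique solution $z_t$. Its coordinates are rational functions of the coefficients of the $D$ equations. Consequently $f_i(z_t)\ne0$ and $g_i(z_t)\ne0$ for $i\notin P_t\cup Q_t$.

Define
\[
F_s:=\prod_{i\in X_s}f_i\prod_{i\in Y_s}g_i .
\]
Then $F_t(z_t)\ne0$, while the hypothesis gives $F_s(z_t)=0$ for $s<t$. The matrix $(F_s(z_t))$ is triangular with nonzero diagonal, so $F_1,\dots,F_m$ are linearly independent.

Each $F_s$ has total degree at most $n-D$, and degree at most $k$ in $v$. There are $\binom{j+p-1}{p-1}$ monomials in $v$ of degree $j$, and $\binom{n-j-p}{D-p}$ monomials in $w$ of degree at most $n-D-j$. All the $F_s$ thus lie in a space of dimension $N_p^D(n,k)$. $\h$

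\begin{theorem}\label{main} Let $2\le p\le d+1$ and $0\le k\le n-d-1$. For arbitrary centers and signed radii, at most $N_p^{d+1}(n,k)$ Apollonius balls have index at least $p$ and at most $k$ outliers. In particular, the number of all Apollonius balls with at most $k$ outliers does not exceed
\begin{equation}\label{bound}
N_2^{d+1}(n,k)=\sum_{j=0}^k(j+1)\binom{n-j-2}{d-1}.
\end{equation}
\end{theorem}
\noindent{\bf Proof.} List the balls in question in order of nondecreasing radius. For the $t$th ball, choose a defining set $S_t=P_t\cup Q_t$ with $|P_t|\ge p$. Let $X_t$ be its set of outliers, and let $Y_t:=[n]\setminus(S_t\cup X_t)$. Every constraint that this ball satisfies strictly belongs to $Y_t$.

For $s<t$, apply Proposition \ref{compare} with the $t$th ball as $(x,\rho)$ and the $s$th as $(x',\rho')$. It gives $P_t\cap X_s\ne\emptyset$ or $Q_t\cap Y_s\ne\emptyset$. The first assertion now follows from Lemma \ref{quad}. The second follows because every index is at least $2$, by Proposition \ref{basic}. $\h$

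\subsection{Construction of Extremal Configurations}

We place the centers near a $(d-2)$-dimensional sphere. A one-parameter family of balls is then almost tangent to all the given balls. Small perturbations of widely different sizes decide where the exact tangencies occur. The hierarchy of sizes is the one familiar from placing triangulations of cyclic polytopes.

For $S\subseteq[n]$ with $|S|=d+1$, write $S^-:=S\setminus\{\max S\}$ and
\[
X(S):=\{i\in[n]\setminus S\mid\text{an odd number of elements of $S^-$ exceed }i\}.
\]
This set is the union of $\lceil d/2\rceil$ gaps of $S$, whose positions do not depend on $S$.

\begin{proposition}\label{constr} Let $d\ge3$. There are centers and signed radii such that every $(d+1)$-element set $S$ has exactly two tangent balls, with the following properties.\\[1ex]
{\rm(1)} Both tangencies are regular, and the two radii differ.\\
{\rm(2)} For each of the two balls, $\varphi_i(x)>\rho$ if $i\in X(S)$, and $\varphi_i(x)<\rho$ if $i\notin S\cup X(S)$.\\
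{\rm(3)} For each of the two balls, at least $\lceil d/2\rceil$ of the numbers $\lambda_i$ are positive.\\[1ex]
There are also such data with both inequalities in {\rm(2)} reversed. In either case the given balls can be taken pairwise disjoint, with any prescribed number of positive signed radii and all the others negative.
\end{proposition}
\noindent{\bf Proof. Step 1: points on a sphere.} Let $\mu:=\mu_{d-2}$ and
\[
q(t):=\frac{(2\mu(t),\,\|\mu(t)\|^2-1)}{\|\mu(t)\|^2+1}\in\R^{d-1},\qquad q_i:=q(i).
\]
Then $\|q_i\|=1$. By Lemma \ref{desc}, a nonzero affine function has at most $d-1$ zeros along $q(t)$, $t>0$, counted with multiplicity. Thus any $d$ of the $q_i$ are affinely independent. Moreover, a nonzero affine function that vanishes at $d-1$ of them changes sign along the curve exactly at these points.

It follows that the affine dependence of any $d+1$ of the $q_i$ has nonzero coefficients of alternating signs. To see this, apply the dependence to an affine function vanishing at all but two consecutive points among the $d+1$.\\[1ex]
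{\bf Step 2: a limiting problem.} For large $M$, put $\psi_i(\theta):=\cosh(\theta-3i)-\cosh1$ and
\[
E_i(\xi,\eta,\theta):=\la\xi,q_i\ra+\eta-M^i\psi_i(\theta),\qquad(\xi,\eta,\theta)\in\R^{d-1}\times\R\times\R .
\]
Fix $S$, and let $j:=\max S$, $b:=\max S^-$ and $\theta^*\in\{3j-1,3j+1\}$. The function $\psi_j$ has a simple zero at $\theta^*$, while $\psi_i(\theta^*)>0$ for $i\ne j$.

For each $\theta$, the $d$ equations $E_i=0$, $i\in S^-$, determine an affine function $A_\theta=\la\xi,\cdot\ra+\eta$. Let $\ell$ be the affine function equal to $1$ at $q_b$ and to $0$ at $q_i$ for the other $i\in S^-$. As $M\to\infty$, we have $M^{-b}A_\theta\to\psi_b(\theta)\ell$. After substituting $A_\theta$, we obtain
\[
M^{-i}E_i\to-\psi_i(\theta)\quad(i>b),\qquad M^{-b}E_i\to\psi_b(\theta)\ell(q_i)\quad(i<b),
\]
with convergence in $C^1$ near $\theta^*$.

For large $M$, the remaining equation $E_j=0$ therefore has a simple root within $1/2$ of $\theta^*$, and this root tends to $\theta^*$. It gives a solution of $E_i=0$, $i\in S$, with nonsingular Jacobian. Consider $i\notin S$ at this solution. If $i>b$, then $E_i<0$. If $i<b$, then $E_i$ has the sign of $\ell(q_i)\neq0$. By Step 1, this sign is positive iff an even number of elements of $S^-\setminus\{b\}$ exceed $i$. Hence $E_i>0$ on $X(S)$, and $E_i<0$ outside $S\cup X(S)$.

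Fix one value of $M$ that works for all $S$ and both choices of $\theta^*$.\\[1ex]
{\bf Step 3: passage to balls.} Write $M^i\psi_i(\theta)=\alpha_i+\beta_i\sinh\theta+\gamma_i\cosh\theta$. For small $\varepsilon\ne0$, define
\[
c_i:=\big((1-\varepsilon\alpha_i)q_i,\ \varepsilon\beta_i\big),\qquad r_i:=-\varepsilon\gamma_i,
\]
and use $(\xi,\eta,\theta)$ as coordinates on the space of balls by setting
\[
x=(-\varepsilon\xi,\ \sinh\theta),\qquad\rho=\cosh\theta-\frac{\varepsilon\eta}{\cosh\theta}.
\]
Since
\[
\|x-c_i\|^2=\cosh^2\theta+2\varepsilon\big(\la\xi,q_i\ra-\alpha_i-\beta_i\sinh\theta\big)+O(\varepsilon^2),
\]
we have
\[
\frac{\cosh\theta}{\varepsilon}\big(\varphi_i(x)-\rho\big)=E_i(\xi,\eta,\theta)+O(\varepsilon)
\]
in $C^1$ on compact sets. By the implicit function theorem, the finitely many solutions of Step 2 persist for small $|\varepsilon|$. So do their nonsingular Jacobians and the strict inequalities.

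Each $S$ thus has two regularly tangent balls, and by Proposition \ref{basic} it has no others. Their radii are $\cosh\theta+O(\varepsilon)$ for two distinct positive values of $\theta$, so (1) holds. We obtain (2) for $\varepsilon>0$ and its reverse for $\varepsilon<0$.\\[1ex]
{\bf Step 4: the index and the signs of the radii.} As $\varepsilon\to0$, the vectors $u_i$ of one of these tangencies tend to $(-q_i,\sinh\theta)/\cosh\theta$, with $\theta>0$. By (\ref{bary}), every limit point $\omega$ of $\lambda/\|\lambda\|$ satisfies $\sum\omega_iq_i=0$ and $\sum\omega_i=0$. By Step 1, the $d+1$ numbers $\lambda_i$ alternate in sign for small $|\varepsilon|$. This proves (3).

Adding one constant to all $r_i$ and to $\rho$ preserves (1)--(3). The numbers $\gamma_i=M^i\cosh3i$ are distinct. A constant of size $O(|\varepsilon|)$ therefore makes any prescribed number of the $r_i$ positive and the others negative. The centers tend to distinct points and the radii tend to zero, so the given balls are pairwise disjoint for small $|\varepsilon|$. $\h$

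\begin{theorem}\label{sharp} Let $n\ge d+1$.\\[1ex]
{\rm(1)} For $d=2,3,4$, one configuration attains {\rm(\ref{bound})} for all $0\le k\le n-d-1$.\\
{\rm(2)} For every $d\ge3$ and $p=\lceil d/2\rceil$, one configuration attains the bound $N_p^{d+1}(n,k)$ of Theorem {\rm\ref{main}} for all $0\le k\le n-d-1$.\\[1ex]
For $d\ge3$, the given balls can be pairwise disjoint, and the number of them to be enclosed can be prescribed.
\end{theorem}
\noindent{\bf Proof.} In Proposition \ref{constr}, the smaller ball tangent to $S$ is the Apollonius ball of $S$. Its index is at least $\lceil d/2\rceil$, and its set of outliers is $X(S)$. Different sets $S$ give different balls, since no further constraint is tight. Lemma \ref{gaps} now proves (2). It also proves (1) for $d=3,4$, where $\lceil d/2\rceil=2$.

For $d=2$, take $c_i=(i,i^2)$ and $r_i=0$. The circle through any three of these points bounds their Apollonius ball. By Lemma \ref{desc}, it contains no fourth point, and its outliers fill the second and fourth gaps. Lemma \ref{gaps} applies again. $\h$

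\section{Halfspaces, Points and Voronoi Diagrams}

\subsection{Halfspaces and the Classical Sylvester Problem}

Consider $n$ constraints $\la a_i,z\ra\le b_i$ in $\R^D$. A \emph{vertex} is a point at which the vectors $a_i$ of the tight constraints span $\R^D$. Its \emph{level} is the number of constraints it violates. The following theorem is the halfspace form of the generalized upper bound conjecture \cite{lin,wag}. Its bound is the number of vertices of level at most $k$ in the spherical arrangement dual to a cyclic polytope.

\begin{theorem}\label{half} For $0\le k\le n-D$, the number of vertices of level at most $k$ does not exceed
\[
N^D_{\lceil D/2\rceil}(n,k)+N^D_{\lfloor D/2\rfloor+1}(n,k).
\]
\end{theorem}
\noindent{\bf Proof.} We follow the reduction in \cite{wag}. At each vertex $z$, choose a set $S$ of tight constraints whose vectors $a_i$ form a basis. Choose $e\in\R^D$ so that $\la e,\cdot\ra$ takes distinct values at the vertices and every expansion $e=\sum_{i\in S}\lambda_ia_i$ has nonzero coefficients. Split $S$ into $P$ and $Q$ according as $\lambda_i>0$ or $\lambda_i<0$. Let $X$ be the set of violated constraints, and let $Y:=[n]\setminus(S\cup X)$.

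If $\la e,z'\ra>\la e,z\ra$, then
\[
\sum_{i\in S}\lambda_i\big(\la a_i,z'\ra-b_i\big)>0.
\]
So $z'$ violates a constraint of $P$ or strictly satisfies a constraint of $Q$. Order the vertices of level at most $k$ by decreasing value of $\la e,\cdot\ra$. By Lemma \ref{quad}, at most $N^D_{\lceil D/2\rceil}(n,k)$ of them have $|P|\ge\lceil D/2\rceil$. All the others have $|Q|\ge\lfloor D/2\rfloor+1$. Replacing $e$ by $-e$ interchanges $P$ and $Q$, and bounds their number by the second term. $\h$\medskip

For the classical Sylvester problem this gives an exact count in every dimension, provided that nearly enclosing and nearly empty spheres are counted together.

\begin{corollary}\label{points} Let $c_1,\dots,c_n\in\R^d$, with no $d+1$ on a hyperplane and no $d+2$ on a sphere. Put $D:=d+1$, and suppose that $0\le k<n/(D+1)-D$. Consider the spheres through $d+1$ of the points that have at most $k$ points outside or at most $k$ points inside. Their number is at most
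\[
N^D_{\lceil D/2\rceil}(n,k)+N^D_{\lfloor D/2\rfloor+1}(n,k),
\]
with equality for $c_i=\mu_d(i)$. In particular, Theorem {\rm\ref{half}} is sharp in this range.
\end{corollary}
\noindent{\bf Proof.} Let $\hat c_i:=(c_i,\|c_i\|^2)\in\R^D$. By the centerpoint theorem \cite[Section 1.4]{mat}, there is a point $o$ such that every closed halfspace containing $o$ contains at least $n/(D+1)$ of the $\hat c_i$.

Each sphere in question lifts to a hyperplane through $D$ of the $\hat c_i$, with an open side containing at most $k$ of them. The closure of that side contains at most $k+D$ of the points, so it misses $o$. The side can therefore be written as $\{y\mid\la y-o,z\ra>1\}$. Here $z$ is a vertex of level at most $k$ for the constraints $\la\hat c_i-o,z\ra\le1$. Different spheres give different vertices, and Theorem \ref{half} gives the bound.

For $c_i=\mu_d(i)$, Lemma \ref{desc} shows that the gaps of a $D$-element set lie alternately inside and outside its sphere. The two sides consist of $\lceil D/2\rceil$ and $\lfloor D/2\rfloor+1$ gaps. Since $2k<n-D$, no sphere qualifies on both sides. Equality follows from Lemma \ref{gaps}. $\h$

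\subsection{Voronoi Diagrams of Balls in Dimensions Three and Four}

When $k=0$ we can count the larger tangent balls as well. The \emph{nearest} and \emph{farthest} Voronoi diagrams are the subdivisions of $\R^d$ defined by
\[
\min_i\big(\|x-c_i\|-r_i\big)\qquad\text{and}\qquad\max_i\big(\|x-c_i\|+r_i\big).
\]
A point $x$ is a \emph{simple vertex} of either diagram if exactly $d+1$ indices are active there, $x$ is none of their centers, and their vectors $u_i$ are affinely independent. For generic data all vertices are simple.

The proof below starts from Aurenhammer's description of the diagrams by cones and polyhedra \cite{aur}. Recording the intersections of the resulting convex pieces is an idea used for unions of balls in \cite{ede}. We glue the two diagrams together, which yields two Euler relations.

\begin{theorem}\label{vor} Let $d\in\{3,4\}$ and $n\ge d+1$. The nearest and farthest diagrams together have at most $2\binom{n-2}{d-1}$ simple vertices. Each diagram alone attains this number for suitable pairwise disjoint balls.
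\end{theorem}
\noindent{\bf Proof.} In Proposition \ref{constr}, exactly $\binom{n-2}{d-1}$ sets $S$ have $X(S)=\emptyset$. Each gives two simple vertices of the farthest diagram. For the nearest diagram, use the reversed form of that proposition with all signed radii negative, and change their signs. It remains to prove the upper bound.\\[1ex]
{\bf Step 1: reductions.} Simple vertices persist under small perturbations of the data. We may thus assume that $\|c_i-c_j\|\ne|r_i-r_j|$ for $i\ne j$, and that any $d+3$ or fewer of the vectors $(c_i,r_i,\|c_i\|^2-r_i^2)$ are affinely independent.

Deleting an index that is active at no simple vertex destroys no simple vertex. Since the bound increases with $n$, we may assume that every index is active at one. If $\|c_i-c_j\|<r_j-r_i$, then $i$ is never active in either diagram. Hence
\[
\delta_{ij}:=\|c_i-c_j\|^2-(r_i-r_j)^2>0\qquad(i\ne j).
\]
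{\bf Step 2: a cover by convex cones.} For $z=(y,s,\alpha)\in\R^d\times\R\times\R$, define
\begin{align*}
\ell_i(z)&:=2\la y,c_i\ra+2sr_i-\alpha(\|c_i\|^2-r_i^2),\\
\sigma_i(z)&:=(s+\alpha r_i)^2-\|y-\alpha c_i\|^2=s^2-\|y\|^2+\alpha\ell_i(z),
\end{align*}
and the closed convex cones
\[
K_i:=\{z\mid\|y-\alpha c_i\|\le s+\alpha r_i\},\quad W_i:=\{z\mid\ell_i(z)=\max_j\ell_j(z)\},\quad C_i:=K_i\cap W_i.
\]
For $\alpha\ne0$ and $i\ne j$,
\begin{equation}\label{nappe}
z\in K_j\ \text{ and }\ \sigma_i(z)\ge0\quad\Longrightarrow\quad z\in K_i.
\end{equation}
Otherwise $-z\in K_i$. Adding the two cone inequalities would then give $|\alpha|\,\|c_i-c_j\|\le\alpha(r_j-r_i)$, contrary to $\delta_{ij}>0$.

Let $H(y,\alpha)$ be the minimum of $\|y-\alpha c_i\|-\alpha r_i$ over $i$ when $\alpha\ge0$, and the maximum when $\alpha\le0$. This function is continuous and positively homogeneous. Put $U:=\{z\mid s\ge H(y,\alpha)\}$. We claim that
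\begin{equation}\label{cover}
C_i=U\cap W_i.
\end{equation}
Where $\alpha=0$, the sets $U$ and $K_i$ agree. Where $\alpha>0$, the set $U$ is the union of the $K_j$, and $\sigma_i$ is the largest of the $\sigma_j$ on $W_i$. Where $\alpha<0$, the set $U$ is their intersection, and $\sigma_i$ is the smallest of the $\sigma_j$ on $W_i$. In both cases (\ref{nappe}) gives the claim.

The only line through the origin in $K_i$ is spanned by $e_i:=(c_i,-r_i,1)$, and
\[
\ell_i(e_i)-\ell_j(e_i)=\delta_{ij}>0\qquad(j\neq i).
\]
Thus $e_i\in C_i$ and $-e_i\notin C_i$, so $C_i$ is a nonzero pointed cone.\\[1ex]
{\bf Step 3: two Euler relations.} Call a nonempty set $S$ a \emph{face} if $C_S:=\bigcap_{i\in S}C_i\ne\{0\}$, and let $m_j$ be the number of faces with $j$ elements. Then $m_1=n$. For $|S|\le d+3$, the subspace $L_S$ on which the $\ell_i$, $i\in S$, agree has dimension $d+3-|S|$. Hence $m_j=0$ for $j\ge d+3$.

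Intersect all cones with the unit sphere. The resulting sets are compact and semialgebraic, so the Euler characteristic satisfies inclusion--exclusion on them. Each face gives a contractible set. By (\ref{cover}), the union of the $C_i$ is $U$, whose section is homeomorphic to a closed hemisphere. Therefore
\begin{equation}\label{eu1}
\sum_{j\ge1}(-1)^{j-1}m_j=1.
\end{equation}

Next let $Z_i:=\bigcup_{j\ne i}(C_i\cap C_j)\setminus\{0\}$. By (\ref{cover}), it consists of the nonzero points of $C_i$ at which $\ell_j=\ell_i$ for some $j\ne i$. It is contained in the convex set $K_i\setminus\R e_i=K_i\cap\{s+\alpha r_i>0\}$. The map
\[
z\longmapsto z-\Big(\min_{j\ne i}\frac{\ell_i(z)-\ell_j(z)}{\delta_{ij}}\Big)e_i
\]
retracts this convex set onto $Z_i$, so $Z_i$ is contractible. Apply inclusion--exclusion to the section of $Z_i$ and sum over $i$. This gives
\begin{equation}\label{eu2}
\sum_{j\ge2}(-1)^jj\,m_j=n.
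\end{equation}
{\bf Step 4: vertices as extreme rays.} Let $x$ be a simple vertex with active set $S$ and extremal value $\rho$. Put $z:=(x,\rho,1)$ for the nearest diagram and $z:=(-x,\rho,-1)$ for the farthest one. For $i\in S$, the point $z$ lies on the boundary of $K_i$ and not on $\R e_i$. For $j\notin S$, we have $\sigma_j(z)<0$ in the first case, by (\ref{nappe}), and $\sigma_j(z)>0$ in the second. In both cases $\ell_j(z)<\ell_i(z)$ for $i\in S$, and $z\in C_S$.

The cone $C_S$ lies in the plane $L_S$, so it has at most two extreme rays. We claim that $z$ spans one of them. Otherwise a neighborhood of $z$ in $L_S$ lies in $K_i$ for $i\in S$. It then lies in $\R e_i+\R_+z$, the part of $K_i$ cut out by the supporting hyperplane at $z$. This forces $e_i\in L_S$, which contradicts $\delta_{ij}>0$ for $j\in S\setminus\{i\}$.

Each face $S\cup\{j\}$ with $d+2$ elements also gives an extreme ray of $C_S$, namely $C_S\cap\{\ell_j=\ell_i\}$. These rays are distinct because $m_{d+3}=0$. They differ from the rays of vertices because of the strict inequalities above, and different vertices give different rays. Summing over the faces $S$ with $d+1$ elements, the total number $V$ of simple vertices satisfies
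\begin{equation}\label{V}
V\le2m_{d+1}-(d+2)m_{d+2}\le2(m_{d+1}-2m_{d+2}).
\end{equation}
{\bf Step 5: the count.} Add $d$ times (\ref{eu1}) to (\ref{eu2}). For $d=3$ the result is
\[
m_4-2m_5=m_2-2n+3\le\binom n2-2n+3=\binom{n-2}2.
\]
For $d=4$ it is
\[
m_5-2m_6=m_3-2m_2+3n-4.
\]
In this case, let $a$ be the number of pairs that are not faces, and let $\{i,j\}$ be such a pair. The index $i$ lies in a face with five elements, so there are at least four indices $l\ne i,j$ for which $\{i,l\}$ is a face. Each triple $\{i,j,l\}$ is a non-face and contains at most two of the $a$ pairs. Hence at least $2a$ triples are not faces, and
\[
m_5-2m_6\le\binom n3-2\binom n2+3n-4=\binom{n-2}3.
\]
In both cases (\ref{V}) completes the proof. $\h$

\section{Concluding Remarks}

The optimality condition of \cite{nha} concerns tangent balls whose center has nonnegative barycentric coordinates. Keeping track of the negative coordinates as well leads to exact counts of the candidates for the generalized Sylvester problem, with any number of outliers.

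Three questions are not settled here.
\begin{itemize}
\item For $d\ge5$, Theorem \ref{sharp} is exact only for the balls of index at least $\lceil d/2\rceil$. We have not determined the maximum when smaller indices are included.
\item Theorem \ref{main} counts only the smaller of two balls tangent to the same set. For $d=3,4$, Proposition \ref{constr} gives $2N_2^{d+1}(n,k)$ regularly tangent balls with at most $k$ outliers. Theorem \ref{vor} shows that this is the maximum for generic data when $k=0$. The case $k>0$ remains open.
\item Theorem \ref{half} concerns affine halfspaces. It does not prove the stronger form of the generalized upper bound conjecture for arbitrary arrangements of hemispheres.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ak} N. Alon, G. Kalai, A simple proof of the upper bound theorem, European J. Combin. 6 (1985), 211--214.
\bibitem{aur} F. Aurenhammer, Power diagrams: properties, algorithms and applications, SIAM J. Comput. 16 (1987), 78--96.
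\bibitem{bk} J.-D. Boissonnat, M. I. Karavelas, On the combinatorial complexity of Euclidean Voronoi cells and convex hulls of $d$-dimensional spheres, Proc. 14th ACM--SIAM Symposium on Discrete Algorithms (2003), 305--312.
\bibitem{cla} K. L. Clarkson, A bound on local minima of arrangements that generalizes the upper bound theorem, Discrete Comput. Geom. 10 (1993), 427--433.
\bibitem{cs} K. L. Clarkson, P. W. Shor, Applications of random sampling in computational geometry, II, Discrete Comput. Geom. 4 (1989), 387--421.
\bibitem{ede} H. Edelsbrunner, The union of balls and its dual shape, Discrete Comput. Geom. 13 (1995), 415--440.
\bibitem{fg} K. Fischer, B. G\"artner, The smallest enclosing ball of balls: combinatorial structure and algorithms, Internat. J. Comput. Geom. Appl. 14 (2004), 341--378.
\bibitem{gw} B. G\"artner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, Discrete Comput. Geom. 25 (2001), 569--590.
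\bibitem{kt} M. I. Karavelas, E. Tzanaki, Convex hulls of spheres and convex hulls of convex polytopes lying on parallel hyperplanes, arXiv:0911.5086.
\bibitem{lin} J. Linhart, The upper bound conjecture for arrangements of halfspaces, Beitr\"age Algebra Geom. 35 (1994), 29--35.
\bibitem{mat} J. Matou\v sek, Lectures on Discrete Geometry, Springer, New York, 2002.
\bibitem{mcm} P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970), 179--184.
\bibitem{meg} N. Megiddo, On the ball spanned by balls, Discrete Comput. Geom. 4 (1989), 605--610.
\bibitem{nha} N. M. Nam, N. Hoang, N. T. An, Solutions constructions of a generalized Sylvester problem and a generalized Fermat--Torricelli problem for Euclidean balls, arXiv:1210.3142.
\bibitem{sei} R. Seidel, Exact upper bounds for the number of faces in $d$-dimensional Voronoi diagrams, in: Applied Geometry and Discrete Mathematics: The Victor Klee Festschrift, Amer. Math. Soc., 1991, 517--529.
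\bibitem{wag} U. Wagner, On a geometric generalization of the upper bound theorem, Proc. 47th IEEE Symposium on Foundations of Computer Science (2006), 635--645.
\bibitem{wel} E. Welzl, Entering and leaving $j$-facets, Discrete Comput. Geom. 25 (2001), 351--364.
\end{thebibliography}
\end{document}
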